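# Exponentially long regularization paths of the latent fused lasso and its bivariate nonconvex enhancement

Claude

*Autonomous unpublished manuscript*

## Abstract

The fused lasso denoiser has a regularization path with at most $N$ affine pieces. We show that this property is lost in the latent fused lasso and in its bivariate nonconvex enhancement by Yata and Yamada. We consider denoising with a free constant baseline and zero-sum synthesis components of length $L$. For every $L\ge4$, the path can have at least $\frac13 2^{\lfloor N/(12L)\rfloor}$ pieces. This holds for the convex model, and for every tuning of the enhanced model that satisfies the overall convexity condition and a rank condition. Consequently, a thresholding scheme of polynomial width that solves one of these models exactly needs $\Omega(N/(L\log N))$ iterations, whereas $O(\log N)$ suffice for the fused lasso. For the convex latent fused lasso the threshold $L=4$ is sharp: the number of pieces is polynomial if $L\le3$. For that model, Gaussian noise also makes the expected number polynomial in $N$ and the signal-to-noise ratio, for every $L$.

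## 1. Introduction

This paper concerns the exact solution of the following denoising model (see Section 2.2 for definitions):

$$
\operatorname*{minimize}_{b\in\mathbb R,\ Hd=0}\ J(b,d):=\tfrac12\|y-b\mathbf 1-z\|^2+\mu_1(\|\cdot\|_1)_{B_1}(z)+\mu_2(\|\cdot\|_1)_{B_2}(d),\qquad z:=D^-\mathfrak s(d). \tag{1.1}
$$

Here $y\in\mathbb R^N$ is observed, $b$ is a baseline, and $d$ lists the zero-sum components of length $L$ from which the differences of the signal are synthesized. The penalties are generalized Moreau enhancements (GME) [3, 4] of the $\ell_1$ norm. The case $\mu_1=0$, $B_2=0$ is the latent fused lasso of Feng and Selesnick [2]. The general case is the bivariate enhancement of Yata and Yamada [1].

Yata and Yamada solve (1.1) by a proximal splitting algorithm that reaches the solution in the limit. Their experiments, with $N=150$ and $L=5$, use at least $6\times10^5$ iterations per estimate and a grid search over the weights. The fused lasso needs neither. Its path in $\mu_2$ has at most $N$ pieces when $\mu_1=0$, and other values of $\mu_1$ follow by soft thresholding [5, 6]. Each entry also has an explicit min–max formula [8]. Even with arbitrary weights on the differences, the worst case is only $\Theta(N^2)$ pieces [7]. It is natural to ask whether the computation in [1] can be improved to this standard.

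We show that, in the worst case, it cannot.

1. For $L\ge4$ the path can have $2^{\Omega(N/L)}$ pieces. This holds without enhancement for any fixed $\mu_1$. It also holds for every overall convex tuning that is nondegenerate in the sense of Section 2.2, however $\mu_1,B_1,B_2$ depend on $\mu_2$ (Theorem 4.1).
2. For these models, no choice of data-independent step sizes, momentum terms or preconditioners gives a polynomial-width thresholding scheme that is exact after $o(N/(L\log N))$ iterations (Corollary 4.1).
3. For the latent fused lasso, the path is polynomial when $L\le3$. For every $L$, its expected size under Gaussian noise is polynomial in $N$ and the signal-to-noise ratio (Theorem 4.2).

The closest earlier lower bound is that of Mairal and Yu [9], who construct lasso problems with $p$ variables and $(3^p+1)/2$ pieces. Exponential examples are also known for parametric network flows [10, 11], and we borrow from such constructions the idea of chaining gadgets that each multiply the number of pieces. There, however, the design matrix or the network is built for the purpose. In (1.1) only $y$ is free, and the weight $\mu_2$ acts on all gadgets at once. The main task is to cancel this action exactly, except at one end of the chain. The smoothed bounds for the lasso in [12, 13] perturb the design matrix, so they do not apply to (1.1).

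## 2. Preliminaries

### 2.1. Notation

The vectors $e_i$ are the unit vectors, $\mathbf 1$ is the all-one vector, and $\mathbf 1_I$ is the indicator of an index set $I$. We write $u(I):=\sum_{i\in I}u_i$ and $(Dx)_i:=x_{i+1}-x_i$. The operator $D^-:\mathbb R^{N-1}\to\mathbb R^N$ is given by $(D^-r)_i:=\sum_{j<i}r_j$. The metric projection onto $C$ is $P_C$, and $\operatorname{sign}(0):=0$.

For $z\in\mathbb R^N$, the vector $\pi(z)$ equals $+1$ at the strict local maxima of $z$ in $\{2,\dots,N-1\}$, equals $-1$ at the strict local minima there, and vanishes elsewhere.

### 2.2. The model and its overall convexity condition

Let $2\le L\le N-1$ and $d=(d_1,\dots,d_{N-L})$ with $d_j\in\mathbb R^L$. The vector $\mathfrak s(d)\in\mathbb R^{N-1}$ is the sum of the $d_j$, with $d_j$ placed at positions $j,\dots,j+L-1$. The constraint $Hd=0$ says that each $d_j$ sums to zero. For a matrix $B$, put

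$$
(\|\cdot\|_1)_B:=\|\cdot\|_1-E_B,\qquad E_B(\zeta):=\min_v\Big[\|v\|_1+\tfrac12\|B(\zeta-v)\|^2\Big].
$$

By [1, Remark 4.2(a)], (1.1) is [1, Problem 4.2] with the measurement operator and constraint sets used in its experiments. Our $B_1,B_2$ are the right blocks of the GME matrices there.

**Problem 2.1 (Path complexity).** An *estimate* is a vector $\tilde x=b\mathbf 1+z$ obtained from a minimizer of (1.1). A *path* assigns an estimate to every $\mu_2>0$. Its *number of pieces* $\kappa$ is the least number of intervals that cover $(0,\infty)$ and on each of which the path is affine. How large can $\kappa$ be?

The function $J$ is convex under the overall convexity condition [3, Proposition 1]

$$
(\forall b,d)\qquad \mu_1\|B_1z\|^2+\mu_2\|B_2d\|^2\le\|b\mathbf 1+z\|^2 . \tag{2.1}
$$

We call $(\mu_1,\mu_2,B_1,B_2)$ a *nondegenerate tuning* if

- (2.1) holds;
- $\ker B_2=\ker\mathfrak s$;
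- either $\mu_1=0$ or $\ker B_1\subset\operatorname{span}\{e_1,e_N\}$.

Since (2.1) forces $\ker B_2\supset\ker\mathfrak s$, the second condition says that $B_2$ has the largest possible rank.

**Example 2.1 (Sharing the curvature between the penalties).** Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. If $\mu_1,\theta_1,\theta_2>0$ and $\theta_1+\theta_2\le1$, then

$$
B_1=\sqrt{\theta_1/\mu_1}\;\Pi\operatorname{diag}(0,1,\dots,1),\qquad B_2=\sqrt{\theta_2/\mu_2}\;\Pi D^-\mathfrak s
$$

give a nondegenerate tuning. The same $B_2$ works for $\mu_1=0$.

### 2.3. Pulses and optimality certificates

Put $W:=L-1$ and $\lambda:=2\mu_2$. A *pulse* is a nonempty interval $I\subset\{2,\dots,N-1\}$ with $|I|\le W$. Every feasible $d$ gives $z_1=z_N=0$. For such a vector $z$,

$$
\min\{\|d\|_1: Hd=0,\ D^-\mathfrak s(d)=z\}=2R(z),\qquad R(z):=\min\Big\{\sum_I|c_I|:z=\sum_Ic_I\mathbf 1_I\Big\}, \tag{2.2}
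$$

where $I$ ranges over pulses. Indeed, the vectors $D\mathbf 1_I$ are exactly the differences $e_i-e_j$ with $i<j$ in a common window of length $L$. Moreover, a zero-sum component is a combination of such differences with total absolute weight equal to half its $\ell_1$ norm.

We call $(\lambda,u,z)$ a *certificate* if

- $|u(I)|\le\lambda$ for every pulse $I$;
- $z=\sum_Ic_I\mathbf 1_I$, with $u(I)=\lambda\operatorname{sign}(c_I)$ whenever $c_I\ne0$.

In that case $\lambda R(z')\ge\langle u,z'\rangle$ for all $z'$ with $z'_1=z'_N=0$, with equality at $z'=z$.

**Lemma 2.1.** Let $(\lambda,u,z)$ be a certificate, let $\mu_2=\lambda/2$, and suppose $\mathbf 1^{\mathsf T}(y-z)=0$. Then $z$ is the unique estimate in each of the following cases.

(a) $B_1=B_2=0$ and $y=z+u+\mu_1\operatorname{sign}(z)$.

(b) The tuning is nondegenerate, $y=z+u-\lambda\pi(z)$, and all $|z_i|$ $(1<i<N)$ and all $|(Dz)_i|$ exceed a threshold that depends only on $B_1,B_2$.

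**(Proof)** Let $d$ attain the minimum in (2.2). For feasible $(b,d')$, write $z'=D^-\mathfrak s(d')$ and $x'=b\mathbf 1+z'$.

(a) The sum of the penalties is at least $\langle y-z,z'\rangle=\langle y-z,x'\rangle$, with equality at $d'=d$. Hence

$$
J(b,d')\ge J(0,d)+\tfrac12\|x'-z\|^2. \tag{2.3}
$$

(b) The infimal convolution $E_B$ is differentiable, and $\nabla E_B(\zeta)=B^{\mathsf T}B(\zeta-v)\in\partial\|\cdot\|_1(v)$ for any minimizing $v$. If $e_i\perp\ker B$, write $e_i=B^{\mathsf T}B\eta$. Then

$$
|\zeta_i-v_i|=|\langle\eta,\nabla E_B(\zeta)\rangle|\le\|\eta\|_1 .
$$

Thus $\partial_iE_B(\zeta)=\operatorname{sign}(\zeta_i)$ whenever $|\zeta_i|>\|\eta\|_1$. It follows that the first penalty is constant for feasible $z'$ near $z$.

Next, $B_2=\tilde B\mathfrak s$ with $\tilde B$ injective. Since $\min\{\|v\|_1:\mathfrak s(v)=r\}=\|r\|_1$, we have $E_{B_2}(d')=E_{\tilde B}(Dz')$. For feasible $z'$ near $z$, therefore,

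$$
\mu_2E_{B_2}(d')=\mu_2\langle\operatorname{sign}(Dz),Dz'\rangle+\text{const}=\lambda\langle\pi(z),z'\rangle+\text{const}.
$$

The argument of (a) now gives (2.3) near $(0,d)$. By convexity, $(0,d)$ is a global minimizer. Applying (2.3) on the segment from $(0,d)$ to another minimizer shows that both have the same estimate. ∎

## 3. Observations with exponentially many active patterns

### 3.1. Blocks

A *block* consists of $\ell$ consecutive samples, numbered $1,\dots,\ell$, and a list of intervals. A *triple* is an interval of three samples. We use three types of block.

- **Short:** $\ell=5$, with its three triples.
- **Long:** $\ell=11$, with its nine triples.
- **Link:** $\ell=6$, with its four triples and the pair $\{3,4\}$.

Fix an *input* $(p,q)$, an *offset* $h$ and a *slack* $s$, with $h=s=0$ for a link. A *response* consists of $v\in\mathbb R^\ell$ and coefficients $a_I$ on the listed intervals such that $\xi:=\sum_Ia_I\mathbf 1_I$ satisfies

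$$
v_1=p,\qquad \xi_1=q,\qquad v_2+\xi_2=h,\qquad v_i+\xi_i=0\quad(2<i<\ell). \tag{3.1}
$$

We also require $v(I)=0$ on the listed intervals, except that $v(I)=-s$ on the middle triple of a short or long block. The *output* is $(v_\ell,\,-v_\ell-\xi_\ell)$.

**Lemma 3.1.** Every block has a response that is linear in $(p,q,h,s)$. The coefficient $a_{\rm mid}$ of the middle triple satisfies

$$
a_{\rm mid}+s=h+2p-2q\quad\text{(short)},\qquad a_{\rm mid}+\tfrac43s=h+5p-\tfrac53q\quad\text{(long)}. \tag{3.2}
$$

**(Proof)** For a link, take $v=(p,0,-p,p,0,-p)$. Give the triples the coefficients $(q,-q,2p-q,q-2p)$ and the pair the coefficient $q-p$.

Otherwise let $\rho=1$ for a short block and $\rho=2$ for a long one. Put

$$
r=2\rho-1,\qquad w=p-(q+\rho s)/r,\qquad g=-p-w.
$$

Let $v$ consist of $\rho$ copies of $(p,g,w)$ followed by $\rho$ copies of $(p-s,g+s,w)$, with the last entry deleted. Its sums over triples are as required.

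The values of $\xi_1,\dots,\xi_{\ell-2}$ prescribed by (3.1) determine the coefficients $a_1,\dots,a_{\ell-2}$ successively. Each triple meets every residue class modulo 3 once, so $\xi$ has the same sum over the three classes. The sum over class 0 is $-rw$. The prescribed values in class 1, which contains $\ell-1$, add up to $q-rp+\rho s=-rw$. Hence the equation at $\ell-1$ holds too.

Finally, $\xi_i-\xi_{i-1}=a_i-a_{i-3}$ gives

$$
a_{\rm mid}=\sum_{j=1}^{\rho}(\xi_{3j-1}-\xi_{3j-2})=h-\rho g-q+(\rho-1)p,
$$

which is (3.2). ∎

The sign of $s$ in (3.2) is the source of the doubling. When the right-hand side is positive, the same input admits both complementary alternatives: $a_{\rm mid}>0=s$ and $s>0=a_{\rm mid}$.

### 3.2. Two chains

In a *chain*, the last sample of each block is the first sample of the next. The table assigns to each block two sample vectors $u^0,u^*$ and two coefficient vectors $c^0,c^*$. Triples are listed from left to right, and the coefficient of the pair comes last.

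| Block | $u^0$ | $c^0$ | $u^*$ | $c^*$ |
|---|---|---|---|---|
| $\mathsf A_1$, short | 1,1,4,1,1 | 2,0,1 | 1,1,2,1,1 | 1,0,1 |
| $\mathsf A_2$, short | 1,3,2,1,3 | 1,2,1 | 1,2,1,1,2 | 0,2,−1 |
| $\mathsf A_3$, link | 3,0,3,3,0,3 | 1,2,1,2; 1 | 2,0,2,2,0,2 | 3,−3,−3,3; 5 |
| $\mathsf A_4$, short | 3,1,2,3,1 | 2,1,1 | 2,1,1,2,1 | −1,2,0 |
| $\mathsf G_1$, short | 1,1,2,1,1 | 2,3,3 | 0,0,1,0,0 | 0,0,0 |
| $\mathsf G_2$, long | 1,1,2,1,1,2,1,1,2,1,1 | 2,4,1,1,0,2,2,3,3 | 0,0,1,0,0,1,0,0,1,0,0 | 1,−1,0,1,0,0,0,0,0 |
| $\mathsf G_3$, short | 1,1,2,1,1 | 2,4,1 | 0,−1,2,0,−1 | 1,−2,2 |

We use one chain for the convex model ($\chi=0$) and one for the enhanced model ($\chi=1$).

| $\chi$ | Chain | Length $n$ | $\lambda^0$ | $\lambda^*$ | $\beta$ |
|---|---|---|---|---|---|
| 0 | $(\mathsf A_1\mathsf A_2\mathsf A_3\mathsf A_4)^{k-1}\mathsf A_1\mathsf A_2$ | $17k-8$ | 6 | 4 | 3 |
| 1 | $\mathsf G_1\mathsf G_2^{\,k}\mathsf G_3$ | $10k+9$ | 4 | 1 | −3 |

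The *switches* $S_1,\dots,S_k$ are the middle triples of the copies of $\mathsf A_1$ or $\mathsf G_2$. The following facts are checked by adding entries of the table.

**(P1)** The vectors $c^0$ and $c^*$ vanish on the switches. On all other listed intervals, $c^0\ge1$.

**(P2)** On listed intervals, $u^0(I)=\lambda^0$ and $u^*(I)=\lambda^*$. On every other interval of at most three samples, $u^0(I)\le\lambda^0-1$. The entries of $u^0$ are positive, except at samples 2 and 5 of a link. There $u^0$, $u^*$ and the response $v$ all vanish.

**(P3)** Let $z^0:=\sum_Ic^0_I\mathbf 1_I$. For $\chi=0$, it repeats the pattern

$$
(3,2,3,1,2,3,4,3,2,3,5,6,3,4,3,4,2),
$$

except that $z^0_1=2$ and $z^0_n=1$. For $\chi=1$, it and the sign pattern $\pi^0$ of its interior extrema are

$$
\begin{aligned}
z^0&=(2,5,8,6)\,(5,6,7,6,2,3,4,7,8,6)^k\,(5,6,7,5,1),\\
\pi^0&=(0,0,1,0)\,(-1,0,1,0,-1,0,0,0,1,0)^k\,(-1,0,1,0,0).
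\end{aligned}
$$

In both chains, $z^0_i\ne z^0_{i+1}$ for $2\le i<n$. We put $\pi^0:=0$ when $\chi=0$.

**(P4)** We have

$$
u^*-\lambda^*\pi^0-\sum_Ic^*_I\mathbf 1_I=\beta e_n. \tag{3.3}
$$

Identity (3.3) is the cancellation mentioned in the introduction. It converts a change of the regularization weight into a change of the last sample alone, and it leaves the coefficient and the slack of every switch unchanged.

### 3.3. The construction

**Proposition 3.1.** Let $L\ge4$, $k:=\lfloor N/(12L)\rfloor\ge2$ and $\chi\in\{0,1\}$. There are pulses $S_1,\dots,S_k$, a vector $\bar z$, and numbers $\lambda_\omega>0$ indexed by the subsets $\omega\subset\{1,\dots,k\}$ with the following property. For every sufficiently large $m$, there are one vector $y$ and certificates $(\lambda_\omega,u_\omega,z_\omega)$ such that:

(i) $y=z_\omega+u_\omega-\chi\lambda_\omega\pi(\bar z)$ and $\mathbf 1^{\mathsf T}(y-z_\omega)=0$.

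(ii) $u_\omega(S_j)<\lambda_\omega$ if and only if $j\in\omega$.

(iii) The difference $z_\omega-m\bar z$ is independent of $m$ and vanishes wherever $\bar z$ does. If $\chi=0$, then $\mathbf 1^{\mathsf T}\operatorname{sign}(\bar z)=0$. If $\chi=1$, then $\bar z_i\ne0$ for $1<i<N$ and $D\bar z$ has no zero entry.

For a suitable $m$, the entries of $y$ are integers with $O(k+\log L)$ bits.

There is also a version of (i)–(iii) in which all $\lambda_\omega$ are equal and $y$ is replaced by points $y_\omega$ on one line.

**(Proof)** *Step 1: choosing the state of every switch.* Fix $\omega$. Give the first block the input $(0,0)$, and pass each output to the next block as its input. Blocks without a switch use $h=s=0$. The block containing $S_j$ uses $h=C^j$, where the integer $C$ is fixed below.

Suppose the input to this block has entries bounded by $C^j/7$. Then the right-hand side of (3.2) lies in $(0,2C^j)$. If $j\notin\omega$, take $s=0$, so that $a_{\rm mid}>0$. If $j\in\omega$, take the positive $s$ for which $a_{\rm mid}=0$.

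By linearity, all responses and outputs before the next switch block are bounded by $C_0C^j$, for an absolute integer $C_0$. The choice $C=7C_0$ therefore closes the induction, which starts with zero input at the first switch.

By the definition of the output, the contributions at each shared sample cancel. We obtain $v$ and $a$ on the whole chain, with entries $O(C^k)$, such that

$$
v+\sum_Ia_I\mathbf 1_I=\mathbf h-q_\omega e_n. \tag{3.4}
$$

Here $q_\omega$ is the second component of the last output. The vector $\mathbf h$ of offsets does not depend on $\omega$.

*Step 2: certificates for width three.* Let $t=q_\omega/\beta$ in the main version and $t=0$ in the second version. Put

$$
\lambda_\omega=M\lambda^0+t\lambda^*,\qquad u=Mu^0+v+tu^*,\qquad c=mc^0+a-tc^*,\qquad z=\sum_Ic_I\mathbf 1_I .
$$

Fix $M=C_1C^k$ with a large absolute integer $C_1$, and let $m\ge M$. By (P1) and (P2):

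- $u\ge0$ and $c\ge0$;
- $u(I)\le\lambda_\omega$ whenever $|I|\le3$;
- equality holds on every listed interval except the switches $S_j$ with $j\in\omega$, and these have $c_{S_j}=0$.

By (3.3) and (3.4),

$$
z+u-\lambda_\omega\pi^0=mz^0+M(u^0-\lambda^0\pi^0)+\mathbf h+(t\beta-q_\omega)e_n. \tag{3.5}
$$

In the main version this vector is independent of $\omega$. In the second version it moves on a line, and $\lambda_\omega=M\lambda^0$.

*Step 3: from width three to width $W$.* For each multiple $i$ of 3 with $0<i<n$, insert a run of $W-3$ samples between $i$ and $i+1$. Set $u=\pi^0=0$ on the run. Extend $z^0$ by the values

$$
\min(z^0_i,z^0_{i+1})+\frac{l}{4W},\qquad l=1,\dots,W-3,
$$

ordered so that $z^0$ is strictly monotone from $i$ to $i+1$. This preserves the strict local extrema. Set $z=mz^0$ on the run. If $m\ge C_2WC^k$ for a large absolute $C_2$, these values lie between the minimum and the mean of $z_i$ and $z_{i+1}$.

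Any $W$ consecutive samples contain at most three original ones. Hence $0\le u(I)\le\lambda_\omega$ whenever $|I|\le W$.

It remains to represent $z$. Replace each listed interval by its hull, which has at most $W$ samples and the same $u$-sum. Consider a run with $z_i>z_{i+1}$; the other case is symmetric. Let $\alpha$ be the total coefficient of the intervals ending at $i$, and $\alpha'$ that of the intervals starting at $i+1$. Then $\alpha-\alpha'=z_i-z_{i+1}$, and the hulls give the run the value $z_{i+1}-\alpha'$.

Extend half of the weight of each interval starting at $i+1$ over the whole run. The remaining deficit is a nonincreasing sequence with values in $[0,\alpha/2]$. It can be supplied by extending at most half of the weight of each interval ending at $i$ over initial segments of the run.

Each interval used in this way contained no inserted sample. Its extension therefore has at most $W$ samples and the same $u$-sum. An interval gives at most half of its weight to each side, so all coefficients remain nonnegative.

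*Step 4: baseline and remaining samples.* The enlarged chain has $n'$ samples, with $W<n'\le nW/3$. For either chain and $k\ge2$,

$$
2n'+2\le12kW\le N.
$$

Place the chain at samples $2,\dots,n'+1$. Follow it with a copy in which $u$, $z$ and $z^0$ are negated. Set $u=z=0$ at samples 1 and $N$. On the remaining tail, put

$$
z=\chi m(1,-1,1,\dots),\qquad u=\chi\lambda_\omega(1,-1,1,\dots).
$$

Call the resulting vectors $u_\omega,z_\omega$, and let $\bar z$ be the coefficient of $m$ in $z_\omega$.

A pulse meets at most two of the three zones. Its part in the first copy has $u$-sum in $[0,\lambda_\omega]$, and its part in the second has $u$-sum in $[-\lambda_\omega,0]$. An initial segment of the tail has sum $0$ or $\lambda_\omega$, and any interval in the tail has sum $0$ or $\pm\lambda_\omega$. Representing the tail by singletons, we obtain a certificate.

Properties (ii) and (iii) hold by construction. For $\chi=1$, the vector $\pi(\bar z)$ equals $\pi^0$ on the first copy, $-\pi^0$ on the second, and $(1,-1,\dots)$ on the tail. For either $\chi$, the vector $u_\omega-\chi\lambda_\omega\pi(\bar z)$ therefore takes opposite values on the two copies and vanishes elsewhere. Together with (3.5), this proves (i) in both versions.

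Finally, take $m=O(WC^k)$ divisible by $4W$. Then (3.5) shows that $y$ has integer entries of the stated size. ∎

## 4. Application to regularization paths and proximal splitting

### 4.1. Lower bounds

**Theorem 4.1 (Exponential paths).** Let $4\le L\le N-1$ and $k=\lfloor N/(12L)\rfloor$. In each of the following cases there is $y\in\mathbb R^N$ for which every path has $\kappa\ge2^k/3$ pieces.

(a) (Convex models.) $B_1=B_2=0$ and $\mu_1\ge0$ is fixed. For $\mu_1=0$, the entries of $y$ can be integers with $O(k+\log L)$ bits.

(b) (Nonconvex enhancements.) $\mu_1,B_1,B_2$ are arbitrary functions of $\mu_2$, independent of $y$, that give a nondegenerate tuning for every $\mu_2>0$.

**(Proof)** The claim is trivial for $k\le1$, so let $k\ge2$.

For (a), apply Proposition 3.1 with $\chi=0$ and add $\mu_1\operatorname{sign}(\bar z)$ to $y$. For large $m$, Lemma 2.1(a) shows that $z_\omega$ is the unique estimate at $\mu_2=\lambda_\omega/2$.

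For (b), apply it with $\chi=1$. Only the finitely many tunings at $\mu_2=\lambda_\omega/2$ matter, and they do not depend on $m$. For large $m$ we have $\pi(z_\omega)=\pi(\bar z)$, and all thresholds in Lemma 2.1(b) are exceeded. Again $z_\omega$ is the unique estimate.

In both cases, solving the equation of Lemma 2.1 for $u$ expresses the slack vector

$$
\big(\lambda-u(S_j)\big)_{j=1}^k
$$

as one fixed affine function of $(\lambda,y,\tilde x)$. At $\lambda_\omega$, this vector is nonnegative and has support $\omega$. In particular, the $2^k$ numbers $\lambda_\omega$ are distinct.

Suppose four of them lie in an interval on which the path is affine. The two middle slack vectors are then strict convex combinations of the two outer ones, so they have the same support. This is impossible. Each piece thus contains at most three of the $\lambda_\omega$. ∎

**Remark 4.1.** Part (b) includes $\mu_1=0$ and a constant ratio $\mu_1/\mu_2$, the two ways in which the weights of the enhanced models are searched in [1]. With the matrices of Example 2.1 and $\theta_1+\theta_2<1$, the estimate is unique and the optimality conditions describe a finite union of polyhedra. These paths are therefore piecewise affine, and $\kappa$ counts their segments.

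We next consider algorithms. A *thresholding scheme* of width $Q$ performs $T$ iterations. In each iteration it forms $Q$ affine functions of $y$ and of the numbers computed so far. To each of these it applies a continuous piecewise affine scalar function with at most two breakpoints. The output is affine in $y$ and the computed numbers. All coefficients may vary with the iteration, but not with $y$.

The algorithm of [1], applied to (1.1) from a fixed starting point, has this form with $Q=O(NL)$. So do its variants with prescribed variable step sizes, momentum, averaging, or additional dense linear steps.

**Corollary 4.1 (No short exact scheme).** Let $L,k$ be as in Theorem 4.1. Fix $\mu_1\ge0$ and $\mu_2>0$, with either $B_1=B_2=0$ or a nondegenerate tuning. A thresholding scheme that returns an exact estimate for every $y$ satisfies

$$
T\ge\frac{k-2}{\log_2(2Q+1)} .
$$

**(Proof)** Assume $k\ge2$ and use the second version of Proposition 3.1. Scale the certificates and observations so that their common $\lambda$ equals $2\mu_2$, and take $m$ large. The proof of Theorem 4.1 shows that the estimate has at least $2^k/3$ pieces along a line of observations.

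We now count pieces as in Telgarsky [14]. One iteration splits each interval on which all computed numbers are affine into at most $2Q+1$ such intervals. Hence $(2Q+1)^T\ge2^k/3$. ∎

**Remark 4.2 (Comparison with the fused lasso).** Chatterjee's formula for total variation denoising (see [8, Theorem 1.1]) reads

$$
\tilde x_i=\max_{I'\ni i}\ \min_{i\in I\subset I'}\ \frac{y(I)+\mu_2C_{I,I'}}{|I|}.
$$

Here $I,I'$ are intervals and the integers $C_{I,I'}$ do not depend on $y$. Binary trees of maxima and minima evaluate it with $T=O(\log N)$ and $Q=O(N^5)$. One further soft thresholding gives the fused lasso [5]. For $L=5$ and any polynomial width, Corollary 4.1 instead requires $T=\Omega(N/\log N)$.

### 4.2. Sharpness for the latent fused lasso

**Theorem 4.2.** Let $\mu_1=0$ and $B_2=0$.

(a) For all $L$ and $y$, we have $\kappa\le3^{NL}$. Thus the worst case is $2^{\Theta(N)}$ for every fixed $L\ge4$.

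(b) If $L\le3$, then $\kappa=O(N^8)$ uniformly in $y$.

(c) Let $y=x^\star+\sigma\varepsilon$, where $x^\star$ is arbitrary, $\sigma>0$, and $\varepsilon$ is standard Gaussian. Then, uniformly in $L$,

$$
\mathbb E\,\kappa=O\big(N^5(1+\|x^\star\|_\infty/\sigma)\big).
$$

**(Proof)** (a) By (2.2), linear programming duality and Moreau's decomposition,

$$
\tilde x=y-P_{\lambda K}(y),\qquad K:=\{u:\mathbf 1^{\mathsf T}u=0,\ |u(I)|\le1\text{ for all pulses }I\}.
$$

For a nonempty face $F$ of $K$, with relative interior $\operatorname{ri}F$ and normal cone $\mathcal N_F$, put

$$
\Lambda_F(y):=\{\lambda>0:y\in\lambda\operatorname{ri}F+\mathcal N_F\}.
$$

The pairs $(y,\lambda)$ with $\lambda\in\Lambda_F(y)$ form a convex cone. The sets $\Lambda_F(y)$ are therefore intervals, and they partition $(0,\infty)$. On each of them, $P_{\lambda K}(y)=P_{\lambda\operatorname{aff}F}(y)$ is affine in $\lambda$. There are at most $3^{NL}$ faces.

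(b) First fix the baseline $b$. The residual $u=(u_2,\dots,u_{N-1})$ is the projection of $(y_i-b)_i$ onto $\{u:|u(I)|\le\lambda\text{ for all pulses }I\}$. It is continuous in $(\lambda,b)$.

Given $i$, let $S\ni i$ be the maximal interval in which all adjacent pairs satisfy $|u_j+u_{j+1}|=\lambda$. For $L=2$, take $S=\{i\}$. If one entry in $S$ belongs to $\{0,\pm\lambda\}$, then all do. Otherwise the entries have a common sign $\varsigma$, and

$$
u_j=\varsigma\lambda/2+(-1)^j\tau\qquad(j\in S).
$$

Small changes of $\tau$ in either direction are feasible, so $\sum_{j\in S}(-1)^j(y_j-b-u_j)=0$. This determines $\tau$ as an affine function of $(\lambda,b)$ that depends only on $S$ and $\varsigma$.

Thus every $u_i$ takes its value from one list of $O(N^2)$ affine functions. The $O(N^4)$ lines on which two distinct members agree cut the half-plane $\lambda>0$ into $O(N^8)$ convex cells. By continuity, $u$ is affine on each closed cell.

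The optimal baseline $b(\lambda)$ is unique and is characterized by

$$
y_1+y_N-2b+\sum_iu_i=0.
$$

Its graph therefore meets each closed cell in a convex set. Over the corresponding interval of $\lambda$, both $b$ and $\tilde x$ are affine.

(c) We use a translation argument of the kind used for wide normal cones in the shadow simplex method [15]; see [16] for a related smoothed bound on parametric flows. We first claim that every face $F$ has a vector $w_F$ with

$$
\|w_F\|\le2N,\qquad [1,1+N^{-5/2})\subset\Lambda_F(w_F). \tag{4.1}
$$

Matrices of interval indicators are totally unimodular [17]. Deleting coordinates 1 and $N$ thus maps $F$ onto a face of a polytope in $[-1,1]^{N-2}$ with integer vertices. Average a maximal affinely independent set of vertices of this face. Complete the average by two equal end coordinates so that its entries sum to zero. The resulting point $f\in F$ has $\|f\|\le N$, and every inequality that is not tight on all of $F$ has slack at least $1/N$ at $f$.

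Let $g$ be the point of least norm in $\operatorname{aff}F$, so that $\|g\|_1\le N^{3/2}$. Choose a maximal linearly independent set $\mathcal V$ from $\mathbf 1$ and the outer normals $\pm\mathbf 1_I$ tight on $F$. Then $g=\sum_{a\in\mathcal V}\gamma_aa$. Total unimodularity and Cramer's rule give $|\gamma_a|\le\|g\|_1$.

Put $\nu=N^{-1}\sum_{a\in\mathcal V}a$ and $w_F=f+\nu$. Then $\|\nu\|\le\sqrt N$, and for $0\le\delta<N^{-5/2}$,

$$
f+\delta g\in(1+\delta)\operatorname{ri}F,\qquad \nu-\delta g\in\mathcal N_F .
$$

This proves (4.1).

Let $\eta=\sigma/(2N^{3/2})$, and write $|\Lambda|$ for the length of an interval $\Lambda$. By the cone property and (4.1),

$$
\Lambda_F(y)\ne\emptyset\quad\Longrightarrow\quad|\Lambda_F(y+\eta w_F)|\ge\frac{\sigma}{2N^4}.
$$

Since $\|\eta w_F\|\le\sigma/\sqrt N$, this translation multiplies the Gaussian density by at most $e^{r}$, where $r:=\|\varepsilon\|/\sqrt N$. Hence

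$$
\mathbb P\big(\Lambda_F(y)\ne\emptyset\big)\le\frac{2N^4}{\sigma}\,\mathbb E\big[e^r|\Lambda_F(y)|\big].
$$

If $F\ne K$ and $\lambda\in\Lambda_F(y)$, some pulse constraint is tight. Therefore

$$
\lambda\le\sqrt N\,\|y\|\le N(\|x^\star\|_\infty+\sigma r).
$$

The intervals $\Lambda_F(y)$ are disjoint, so summing over $F$ gives

$$
\mathbb E\,\kappa\le1+2N^5\,\mathbb E\big[e^r(\|x^\star\|_\infty/\sigma+r)\big].
$$

The claim follows from $\mathbb E\,e^{r^2/4}=(1-\frac1{2N})^{-N/2}\le\sqrt2$. ∎

## 5. Conclusion

For fixed $L$, the worst-case path of the latent fused lasso changes from polynomial to exponential exactly at $L=4$. No nondegenerate tuning of the bivariate enhancement removes the exponential behavior, and none admits a short exact thresholding scheme.

These lower bounds are asymptotic and concern exact solutions. They do not exclude fast approximate algorithms, and Theorem 4.2(c) shows that noise shortens the convex path. The correct exponent for growing $L$, and the case of degenerate GME matrices, remain open.
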